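\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}

\title{Coastline Principle for Diffusion\\ in Social Networks with Unknown Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Azimipour and Naumov axiomatized the influence relation in threshold networks with known weights and asked for an axiomatization when only the graph is known. This article gives one. Armstrong's axioms and one new scheme, the Coastline axiom, are sound and complete whenever the non-negative weights range over a nonempty convex set. This covers weighted, unweighted, and undirected sociograms. Instances of the scheme can be exponentially large, and this is unavoidable. If two agents of an unweighted sociogram are joined in both directions and share $d\ge 32$ in-neighbours, then every axiomatization in the same language has an axiom with at least $2^{d-14}/d^3$ distinct atomic formulas. For complete graphs this bound is optimal up to a polynomial factor. For acyclic unweighted sociograms, quadratically many atomic formulas per axiom suffice.
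\end{abstract}

\section{Introduction}

A product spreads through a community when its users persuade other people to try it. In the threshold model of Granovetter~\cite{g78} and Schelling~\cite{s78}, every agent gives a non-negative weight to each of her peers. She becomes a user, and stays one, when the total weight of the current users reaches her threshold. The formula $A\rhd B$ says that making all members of group $A$ users is enough to eventually win over all members of group $B$.

Azimipour and Naumov~\cite{an16} found all propositional laws of this relation that hold when the weights are fixed and the thresholds are arbitrary. An observer, however, may know who listens to whom without knowing how closely. Such an observer has only a directed graph, called an \emph{unweighted sociogram}. Axiomatizing influence over a given unweighted sociogram is the open problem with which~\cite{an16} ends.

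For an example, let sociogram $U_0$ have agents $p,q$ and $x_i,y_i$ for $i=1,2,3$. Its edges go from $p$ to $q$, from $q$ to $p$, and from each of the other six agents to both $p$ and $q$. Assume that none of these six agents adopts the product spontaneously and that each of the three pairs $\{x_i,y_i\}$ eventually wins over $p$. Each pair must then convince $p$ or $q$ directly. We cannot tell which, but some two pairs convince the same agent. Together these pairs carry at least twice her threshold, so either $\{x_1,x_2,x_3\}$ or $\{y_1,y_2,y_3\}$ convinces her too. Hence, for all weights and thresholds,
\begin{equation}\label{intro}
\begin{split}
\bigwedge_{i=1}^3 x_i,y_i\rhd p\;\to\;&\bigvee_{a\in\{p,q\}}(x_1,x_2,x_3\rhd a\,\vee\, y_1,y_2,y_3\rhd a)\\
&\vee\;\bigvee_{i=1}^3(\varnothing\rhd x_i\,\vee\,\varnothing\rhd y_i).
\end{split}
\end{equation}

An agent outside a group whom the group convinces directly is called a \emph{lighthouse} of the group. The Lighthouse axiom of~\cite{an16} deals with one group at a time. The argument above deals with several groups at once: however their lighthouses are placed, some of the groups can be rearranged in a useful way. We call the general form of this argument the \emph{Coastline axiom}.

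Our main result, Theorem~\ref{main}, is that the Coastline axiom and Armstrong's axioms~\cite{a74} are sound and complete whenever the weights range over a nonempty convex set. For a one-element set this gives the completeness theorem of~\cite{an16}. For the set of all weights supported on a graph it solves their open problem, and the side condition of the axiom becomes purely combinatorial. The theorem also applies to symmetric weights, to weights known to lie in intervals, and to weights of which only the order is known.

The Coastline axiom is heavier than the Lighthouse axiom in two ways, and the second half of the article explains why. First, on $n$ agents a Lighthouse instance has at most $2n$ distinct atomic formulas, while a Coastline instance has up to $n2^n$. For acyclic unweighted sociograms we reduce this number to $O(n^2)$ (Theorem~\ref{acyclic}). But a single cycle of length two can force \emph{every} axiomatization in this language to have an axiom with $\Omega(2^n/n^3)$ atomic formulas (Theorem~\ref{lower}). Second, the side condition ranges over all placements of lighthouses. Unless $\mathrm{NP}=\mathrm{coNP}$, axioms of polynomial length with efficiently verifiable side conditions do not suffice even for in-degree at most seven (Theorem~\ref{hard}).

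Several other logics of diffusion are known. Naumov and Tao~\cite{nt16} axiomatized influence under a marketing budget. They do not fix a graph, and their canonical network for promotional marketing adds new agents. Christoff and Hansen~\cite{ch15} and Baltag, Christoff, Rendsvig, and Smets~\cite{bcrs19} gave complete dynamic logics whose languages describe individual steps of diffusion. We are not aware of an earlier solution of the problem from~\cite{an16}.

Our tools come from threshold logic and voting theory. Elgot~\cite{e61} and Chow~\cite{c61} characterized a single threshold function by the impossibility of certain rearrangements, which Taylor and Zwicker~\cite{tz92} recast as \emph{trades}; see~\cite{ffk16} for a survey. Deriving such conditions from a separation theorem is a standard method, used for example by Scott~\cite{s64}. Colouring a graph of incompatible sets to bound the number of linear inequalities needed is an idea of Chv\'atal and Hammer~\cite{ch77}, also used by Kurz and Napel~\cite{kn16}. Theorem~\ref{lower} amounts to a lower bound on certificates of non-membership, in the sense of~\cite{hprw96}, for unions of two threshold functions.

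Sections~\ref{syntax}--\ref{examples} present the semantics, the axioms, and sample derivations. Section~\ref{star} contains two auxiliary lemmas. Soundness is proved in Section~\ref{soundness} and completeness in Section~\ref{completeness}. Section~\ref{width} studies the size of axioms and Section~\ref{decidability} treats computational questions. Section~\ref{conclusion} lists what remains open.

\section{Syntax and Semantics}\label{syntax}

The language and the networks are those of~\cite{an16}. Throughout, $\Ag$ is a finite set of $n\ge1$ agents.

\begin{definition}
The set $\Phi(\Ag)$ consists of the formulas built by $\to$ from $\bot$ and the \emph{atoms} $A\rhd B$, where $A,B\subseteq\Ag$.
\end{definition}

The other connectives are abbreviations, and an empty disjunction is $\bot$. Inside atoms we omit braces and write a comma for union.

\begin{definition}
A \emph{social network} is a triple $N=(\Ag,w,\theta)$ with a \emph{weight function} $w:\Ag^2\to[0,\infty)$ and a \emph{threshold function} $\theta:\Ag\to[0,\infty)$. For $A\subseteq\Ag$, put $\|A\|^w_b=\sum_{a\in A}w(a,b)$ and
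$$A^0=A,\qquad A^{k+1}=A^k\cup\{b\mid \|A^k\|^w_b\ge\theta(b)\},\qquad A^*=\bigcup_{k\ge0}A^k.$$
We write $N\vDash A\rhd B$ if $B\subseteq A^*$, and extend $\vDash$ to $\Phi(\Ag)$ by the classical truth tables.
\end{definition}

We drop the superscript $w$ when it is clear. The next definition describes what an observer knows about the weights.

\begin{definition}
A \emph{convex sociogram} is a pair $S=(\Ag,W)$, where $W$ is a nonempty convex set of weight functions. A network $(\Ag,w,\theta)$ is \emph{based on} $S$ if $w\in W$. A formula $\phi$ is \emph{valid in} $S$, written $S\vDash\phi$, if it holds in all networks based on $S$.
\end{definition}

The set $W$ need not be closed or bounded. Three special cases have names.
\begin{enumerate}
\item In a \emph{weighted} sociogram, $W$ has one element.
\item An \emph{unweighted} sociogram is given by a directed graph on $\Ag$, and $W$ consists of all weight functions that vanish outside its edges. We denote the set of in-neighbours of $a$ by $I(a)$.
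\item An \emph{undirected} sociogram is given by an undirected graph on $\Ag$, and $W$ consists of all symmetric weight functions that vanish outside its edges.
\end{enumerate}
The values $w(a,a)$ never affect $A^*$, so we assume that graphs have no loops.

\section{Axioms}\label{axioms}

Fix a convex sociogram $S=(\Ag,W)$. The side condition of the new axiom uses two notions.

\begin{definition}
A \emph{placement} for a family $\B$ of subsets of $\Ag$ is a function $\ell:\B\to\Ag$ such that $\ell(B)\notin B$ for all $B\in\B$.
\end{definition}

\begin{definition}
A \emph{comparison} is a triple $(B,a,C)$ with $B,C\subseteq\Ag$ and $a\in\Ag$. A set $T$ of comparisons is \emph{balanced} if there are non-negative reals $\lambda_\tau$ for $\tau\in T$, at least one of them positive, such that
\begin{equation}\label{balance}
\sum_{(B,a,C)\in T}\lambda_{(B,a,C)}\bigl(\|B\|^w_a-\|C\|^w_a\bigr)\le0\qquad\text{for all }w\in W.
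\end{equation}
\end{definition}

We write $\vdash_S\phi$ if $\phi$ follows by Modus Ponens from propositional tautologies and the axioms below. The first three are Armstrong's.
\begin{enumerate}
\item Reflexivity: $A\rhd B$, where $B\subseteq A$.
\item Transitivity: $A\rhd B\to(B\rhd C\to A\rhd C)$.
\item Augmentation: $A\rhd B\to A,C\rhd B,C$.
\item Coastline:
\begin{equation}\label{coast}
\bigwedge_{B\in\B}\;\bigvee_{a\notin B}B\rhd a\;\to\;\bigvee_{a\in\Ag}\;\bigvee_{C\in\C_a}C\rhd a,
\end{equation}
where $\B$ and $\C_a$, for $a\in\Ag$, are families of subsets of $\Ag$ such that, for every placement $\ell$ for $\B$, the following set is balanced:
$$T_\ell=\{(B,\ell(B),C)\mid B\in\B,\ C\in\C_{\ell(B)}\}.$$
\end{enumerate}

For unweighted sociograms the side condition can be stated without weights.

\begin{definition}
In an unweighted sociogram, a \emph{trade at} agent $a$ is a list of sets $(B_1,\dots,B_k;C_1,\dots,C_k)$, with $k\ge1$ and repetitions allowed, such that
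$$|\{i\mid b\in B_i\}|\le|\{i\mid b\in C_i\}|\qquad\text{for all }b\in I(a).$$
\end{definition}

\begin{lemma}\label{counting}
In an unweighted sociogram, a set $T$ is balanced if and only if there is a trade $(B_1,\dots,B_k;C_1,\dots,C_k)$ at some agent $a$ such that $(B_i,a,C_i)\in T$ for all $i$.
\end{lemma}
\begin{proof}
A trade gives $\sum_i\|B_i\|^w_a\le\sum_i\|C_i\|^w_a$ for all $w\in W$, which is~(\ref{balance}) with multiplicities as coefficients.

Conversely, assume~(\ref{balance}). For each edge $(b,a)$, apply it to the weight function that is $1$ on this edge and $0$ elsewhere:
$$\sum_{B,C:\,(B,a,C)\in T}\lambda_{(B,a,C)}\bigl(\mathbf 1_B(b)-\mathbf 1_C(b)\bigr)\le0.$$
Fix an agent $a$ that occurs in a comparison with a positive coefficient. The inequalities for $b\in I(a)$ form a homogeneous system with integer coefficients. It has a nonzero non-negative real solution, so it has such a rational solution, and thus an integer one. List each comparison as many times as this solution prescribes.
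\end{proof}

So, for an unweighted sociogram, the side condition reads: \emph{for every placement, there is a trade at some agent $a$ from sets placed at $a$ to sets in $\C_a$.}

\section{Examples}\label{examples}

Our first derivation formalizes the argument from the introduction.

\begin{proposition}
Formula~(\ref{intro}) is derivable for sociogram $U_0$.
\end{proposition}
\begin{proof}
Let $\B$ consist of the three pairs $\{x_i,y_i\}$. Let $\C_p$ and $\C_q$ both consist of $\{x_1,x_2,x_3\}$ and $\{y_1,y_2,y_3\}$, and let $\C_a=\{\varnothing\}$ for all other $a$. If a pair $B$ is placed at $a\notin\{p,q\}$, then $(B;\varnothing)$ is a trade at $a$, because $I(a)=\varnothing$. Otherwise, two distinct pairs $B,B'$ are placed at the same $a\in\{p,q\}$, and $(B,B';\{x_1,x_2,x_3\},\{y_1,y_2,y_3\})$ is a trade at $a$. Thus~(\ref{coast}) is an axiom, and it implies~(\ref{intro}).
\end{proof}

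The conclusion of~\cite{an16} gives a law for an $m\times m$ array of agents, with a disjunction over all $m^m$ ways to pick one agent from each row. The $m$ columns are already enough.

\begin{proposition}
For the unweighted sociogram whose edges are $(p_{ij},q)$ for $1\le i,j\le m$, the following formula is derivable:
$$\bigwedge_i p_{i1},\dots,p_{im}\rhd q\;\to\;\bigvee_j p_{1j},\dots,p_{mj}\rhd q\;\vee\;\bigvee_{i,j}\varnothing\rhd p_{ij}.$$
\end{proposition}
\begin{proof}
Let $\B$ be the rows, $\C_q$ the columns, and $\C_{p_{ij}}=\{\varnothing\}$. A row placed at some $p_{ij}$ can be traded there for $\varnothing$. If all rows are placed at $q$, they can be traded for the columns.
\end{proof}

The Lighthouse axiom of~\cite{an16} is $\bigvee_{a\notin B}B\rhd a\to\bigvee_{a\notin B}C_a\rhd a$, where $\|B\|_a\le\|C_a\|_a$ for all $a\notin B$. The next proposition shows that Theorem~\ref{main} contains their completeness theorem.

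\begin{proposition}
For a weighted sociogram, the Coastline and Lighthouse schemes are propositionally equivalent.
\end{proposition}
\begin{proof}
Here a set is balanced exactly when it contains a comparison $(B,a,C)$ with $\|B\|_a\le\|C\|_a$. Hence Lighthouse is the Coastline instance with $\B=\{B\}$, $\C_a=\{C_a\}$ for $a\notin B$, and $\C_a=\varnothing$ for $a\in B$.

Conversely, consider a Coastline instance. There is $B\in\B$ such that every $a\notin B$ has a set $C_a\in\C_a$ with $\|B\|_a\le\|C_a\|_a$. Otherwise we could place each $B$ at an agent for which this fails, and $T_\ell$ would not be balanced. The Lighthouse instance for this $B$ implies~(\ref{coast}).
\end{proof}

\section{Star Closure and Separation}\label{star}

In a given network, call $a$ a \emph{lighthouse} of $B$ if $a\notin B$ and $\|B\|_a\ge\theta(a)$. Call $B$ \emph{stable} if it has no lighthouse.

\begin{lemma}\label{least}
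$A^*=A^n$, and this set is the least stable superset of $A$.
\end{lemma}
\begin{proof}
The chain $A^0\subseteq A^1\subseteq\cdots$ grows at most $n$ times and is constant after its first repetition. So $A^*=A^n=A^{n+1}$, and this set is stable. If $B$ is stable and $A^k\subseteq B$, then $\|A^k\|_a\le\|B\|_a<\theta(a)$ for all $a\notin B$, so $A^{k+1}\subseteq B$. By induction, every stable superset of $A$ contains $A^*$.
\end{proof}

\begin{lemma}\label{separation}
If a set $T$ of comparisons is not balanced, then there is $w\in W$ such that $\|B\|^w_a>\|C\|^w_a$ for all $(B,a,C)\in T$.
\end{lemma}
\begin{proof}
If $T$ is empty, take any $w\in W$. Otherwise, let $F\subseteq\mathbb R^T$ be the image of $W$ under the linear map $w\mapsto(\|B\|^w_a-\|C\|^w_a)_{(B,a,C)\in T}$. Suppose that the required $w$ does not exist. Then the nonempty convex set $F$ is disjoint from the open positive orthant. By the separating hyperplane theorem, there is $\lambda\ne0$ such that $\lambda\cdot x\le\lambda\cdot y$ for all $x\in F$ and all $y$ in this orthant. As $\lambda\cdot y$ is bounded below on the orthant, all coordinates of $\lambda$ are non-negative. Letting $y$ tend to $0$ gives~(\ref{balance}), a contradiction.
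\end{proof}

\section{Soundness}\label{soundness}

Let $N=(\Ag,w,\theta)$ be a network based on $S$.

\begin{lemma}[\cite{an16}]\label{sound1}
Armstrong's axioms hold in $N$.
\end{lemma}
\begin{proof}
By Lemma~\ref{least}, $A\subseteq A^*$, and $B\subseteq A^*$ implies $B^*\subseteq A^*$. This gives Reflexivity and Transitivity. It also gives $A^*\cup C\subseteq(A\cup C)^*$, and hence Augmentation.
\end{proof}

\begin{lemma}\label{sound2}
The Coastline axiom holds in $N$.
\end{lemma}
\begin{proof}
Assume the premise of~(\ref{coast}). Then $B^*\neq B$ for every $B\in\B$, so $B$ has a lighthouse $\ell(B)$ by Lemma~\ref{least}. The function $\ell$ is a placement, so $T_\ell$ is balanced. By~(\ref{balance}), some $(B,a,C)\in T_\ell$ satisfies $\|C\|_a\ge\|B\|_a$. Here $a=\ell(B)$ and $C\in\C_a$. Thus $\|C\|_a\ge\theta(a)$, and $N\vDash C\rhd a$.
\end{proof}

\section{Completeness}\label{completeness}

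As in~\cite{an16}, we turn a maximal consistent set into a network. The difference is that the weights must now be constructed along with the thresholds.

\subsection{Preliminaries}\label{prelim}

In this subsection, $X\subseteq\Phi(\Ag)$ is any maximal propositionally consistent set that contains Armstrong's axioms. Put $\widehat A=\{a\mid A\rhd a\in X\}$, and call $A$ \emph{closed} if $\widehat A=A$. The first lemma is standard.

\begin{lemma}\label{hat}
$A\rhd B\in X$ if and only if $B\subseteq\widehat A$. Moreover, $\widehat A$ is the least closed superset of $A$.
\end{lemma}
\begin{proof}
If $A\rhd B\in X$, then $B\subseteq\widehat A$ by Reflexivity and Transitivity. The converse is proved by induction on $|B|$. The atom $A\rhd\varnothing$ is an axiom. From $A\rhd b$ and $A\rhd B$, Augmentation gives $A\rhd A,b$ and $A,b\rhd B,b$, and Transitivity gives $A\rhd B,b$.

Reflexivity gives $A\subseteq\widehat A$. If $C\subseteq\widehat D$, then $D\rhd C\in X$, so $\widehat C\subseteq\widehat D$ by Transitivity. Taking $C=\widehat A$ and $D=A$ shows that $\widehat A$ is closed. Taking $C=A$ and a closed $D\supseteq A$ shows that $\widehat A\subseteq D$.
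\end{proof}

\begin{lemma}\label{truth}
Suppose that a network $N=(\Ag,w,\theta)$ satisfies two conditions:
\begin{enumerate}
\item[(i)] $\|C\|_a<\theta(a)$ whenever $a\notin\widehat C$;
\item[(ii)] every set that is not closed has a lighthouse.
\end{enumerate}
Then, for each $\phi\in\Phi(\Ag)$, we have $N\vDash\phi$ if and only if $\phi\in X$.
\end{lemma}
\begin{proof}
Closed sets are stable by (i), and stable sets are closed by (ii). So $A^*=\widehat A$ for all $A$, by Lemmas~\ref{least} and~\ref{hat}. By Lemma~\ref{hat}, the claim holds for atoms. It extends to all formulas by induction, since $X$ is maximal and consistent.
\end{proof}

\subsection{Canonical Social Network}

Now assume that $X$ also contains all Coastline axioms for $S$. Put
$$\B=\{B\mid \widehat B\ne B\},\qquad \C_a=\{C\mid a\notin\widehat C\}.$$

\begin{lemma}\label{weights}
There are a placement $\ell$ for $\B$ and a function $w\in W$ such that $\|B\|^w_{\ell(B)}>\|C\|^w_{\ell(B)}$ for all $B\in\B$ and $C\in\C_{\ell(B)}$.
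\end{lemma}
\begin{proof}
For these families, the premise of~(\ref{coast}) belongs to $X$ and the conclusion does not. So~(\ref{coast}) is not in $X$, and the side condition must fail. That is, $T_\ell$ is not balanced for some placement $\ell$. Apply Lemma~\ref{separation} to $T_\ell$.
\end{proof}

\begin{definition}
With $\ell$ and $w$ as in Lemma~\ref{weights}, let $N_X=(\Ag,w,\theta)$, where
$$\theta(a)=\begin{cases}\min\{\|B\|_a\mid B\in\B,\ \ell(B)=a\}, &\text{if $a$ is a value of $\ell$},\\ \|\Ag\|_a+1,&\text{otherwise.}\end{cases}$$
\end{definition}

\begin{lemma}\label{canonical}
$N_X\vDash\phi$ if and only if $\phi\in X$.
\end{lemma}
\begin{proof}
We check the conditions of Lemma~\ref{truth}. Condition (i) follows from Lemma~\ref{weights} if $a$ is a value of $\ell$, and from $\|C\|_a\le\|\Ag\|_a$ otherwise. Condition (ii) holds because $\ell(B)$ is a lighthouse of $B$ for each $B\in\B$.
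\end{proof}

\subsection{Main Result}

\begin{theorem}\label{main}
For every convex sociogram $S=(\Ag,W)$ and every $\phi\in\Phi(\Ag)$, we have $\vdash_S\phi$ if and only if $S\vDash\phi$.
\end{theorem}
\begin{proof}
Soundness follows from Lemmas~\ref{sound1} and~\ref{sound2}. If $\nvdash_S\phi$, extend the axioms together with $\neg\phi$ to a maximal consistent set $X$. The network $N_X$ is based on $S$, and it falsifies $\phi$ by Lemma~\ref{canonical}.
\end{proof}

Placements can be avoided at the price of an auxiliary symbol. Let the new atom $B\Rightarrow a$ mean that $\|B\|_a\ge\theta(a)$.

\begin{corollary}\label{aux}
A formula of $\Phi(\Ag)$ is valid in an unweighted sociogram if and only if it follows propositionally from Armstrong's axioms and the schemes
\begin{enumerate}
\item $B\rhd b\to\bigvee_{a\notin B}(B\Rightarrow a)$, where $b\notin B$;
\item $\bigwedge_i(B_i\Rightarrow a)\to\bigvee_iC_i\rhd a$, where $(B_1,\dots,B_k;C_1,\dots,C_k)$ is a trade at $a$.
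\end{enumerate}
\end{corollary}
\begin{proof}
The first scheme is valid by Lemma~\ref{least}, and the second because $\sum_i\|B_i\|_a\le\sum_i\|C_i\|_a$. Now consider a truth assignment that satisfies both schemes and the premise of a Coastline axiom. The first scheme provides a placement $\ell$ with all atoms $B\Rightarrow\ell(B)$ true. Lemma~\ref{counting} and the second scheme then make the conclusion true. So the schemes imply every Coastline axiom, and Theorem~\ref{main} applies.
\end{proof}

\section{Width of Axioms}\label{width}

We return to the language $\Phi(\Ag)$ and ask whether smaller axioms could replace the Coastline scheme.

\begin{definition}
An \emph{axiomatization} of $S$ is a set $\Gamma\subseteq\Phi(\Ag)$ of formulas valid in $S$ from which all formulas valid in $S$ follow propositionally. Its \emph{width} is the largest number of distinct atoms in a member of $\Gamma$.
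\end{definition}

All atoms in~(\ref{coast}) have the form $A\rhd a$. So, for $n\ge2$, Theorem~\ref{main} gives width at most $n2^n$.

\subsection{Acyclic Sociograms}

In an acyclic graph one can locate a lighthouse of $B$ by looking at $B^*$. This leads to a simpler scheme, the \emph{Trade axiom}:
$$\bigwedge_iB_i\rhd a\;\to\;\bigvee_iC_i\rhd a\;\vee\;\bigvee_i\bigvee_{b\in I(a)\setminus B_i}B_i\rhd b,$$
where $(B_1,\dots,B_k;C_1,\dots,C_k)$ is a trade at $a$ and no $B_i$ contains $a$.

\begin{theorem}\label{acyclic}
An acyclic unweighted sociogram with in-degrees at most $\Delta$ is axiomatized by Armstrong's axioms and the Trade axioms whose trades have at most $\Delta+2$ distinct sets. This axiomatization has width at most $(\Delta+2)^2$.
\end{theorem}
\begin{proof}
Each set of a trade contributes at most $\Delta+1$ atoms, and Armstrong's axioms have at most three. This gives the bound on the width.

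For soundness, suppose that the premise of a Trade axiom is true and its last disjunction is false. Then $a\in B_i^*\setminus B_i$ and $B_i^*\cap I(a)\subseteq B_i$, so $\|B_i\|_a=\|B_i^*\|_a\ge\theta(a)$ for all $i$. Since $\sum_i\|C_i\|_a\ge\sum_i\|B_i\|_a$, some $C_i\rhd a$ is true.

For completeness, let $X$ be a maximal consistent set containing the listed axioms. It suffices to find a network based on the sociogram that meets the conditions of Lemma~\ref{truth}. For each agent $a$, consider these constraints on the non-negative unknowns $\theta(a)$ and $w(b,a)$, $b\in I(a)$:
\begin{align*}
\|B\|_a&\ge\theta(a)&&\text{for all $B$ with $a\in\widehat B\setminus B$ and $\widehat B\cap I(a)\subseteq B$},\\
\|C\|_a&<\theta(a)&&\text{for all $C$ with $a\notin\widehat C$}.
\end{align*}
Suppose that they have no solution. Each defines a convex set in a space of dimension at most $\Delta+1$. By Helly's theorem, some subsystem of at most $\Delta+2$ constraints has no solution. Let $\B$ and $\C$ be the sets appearing in its constraints of the first and second kind. Both families are nonempty, because constraints of one kind can always be met.

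The set $\B\times\{a\}\times\C$ is balanced. Otherwise, the weights from Lemma~\ref{separation} and $\theta(a)=\min_{B\in\B}\|B\|_a$ would solve the subsystem. By Lemma~\ref{counting}, there is a trade at $a$ from members of $\B$ to members of $\C$. The premise of its Trade axiom is in $X$, but no disjunct of its conclusion is. This is a contradiction.

Choose a solution for each $a$. The unknowns of different agents are distinct, so we get a network, and it satisfies (i). If $B$ is not closed, then by acyclicity some $a\in\widehat B\setminus B$ has no in-neighbour in $\widehat B\setminus B$. A constraint of the first kind makes $a$ a lighthouse of $B$. This proves (ii).
\end{proof}

\subsection{A Test for Axiomatizations}

Let $\kappa$ be a function from subsets of $\Ag$ to subsets of $\Ag$. Call $A\rhd B$ \emph{true under} $\kappa$ if $B\subseteq\kappa(A)$, and extend this to all formulas. A network \emph{realizes} $\kappa$ if $A^*=\kappa(A)$ for all $A$.

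\begin{lemma}\label{test}
Let $\Gamma$ be an axiomatization of $S$. Some network based on $S$ realizes $\kappa$ if and only if all members of $\Gamma$ are true under $\kappa$.
\end{lemma}
\begin{proof}
The forward direction holds because the members of $\Gamma$ are valid. For the converse, let $\delta$ be the conjunction of all atoms true under $\kappa$ and the negations of all other atoms. If no network based on $S$ realizes $\kappa$, then $\neg\delta$ is valid and so follows from $\Gamma$. As $\neg\delta$ is false under $\kappa$, so is some member of $\Gamma$.
\end{proof}

For the lower bound we construct a function $\kappa$ that no network realizes, together with exponentially many networks such that each value $\kappa(A)$ is correct in all but two of them.

\subsection{A Counter}

The construction needs a counter with about $2^m$ states, every step of which can be imitated at one of only logarithmically many fixed states. We use a variant of higher-order Fibonacci numeration. Write $[m]=\{1,\dots,m\}$. Numerical functions on elements are extended to sets by summation.

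\begin{lemma}\label{counter}
Let $m,k$ be positive integers with $2^k\ge2m$. There are a function $v:[m]\to\mathbb Z$, integers $c_1,\dots,c_k$, and subsets $D_0,\dots,D_K$ of $[m]$ such that
\begin{enumerate}
\item $K=v([m])\ge2^{m-1}-1$, and $v(D_i)=i$ for all $i$;
\item for each $i<K$ there is $H\subseteq[m]$ that contains $D_{i+1}\setminus D_i$, is disjoint from $D_i\setminus D_{i+1}$, and has $v(H)\in\{c_1,\dots,c_k\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $J_j=\{i\in[j-1]\mid i\not\equiv j\pmod k\}$, and define $v(j)=1+v(J_j)$ recursively. \emph{Move $j$} applies to a set $D$ with $J_j\subseteq D$ and $j\notin D$, and turns it into $(D\setminus J_j)\cup\{j\}$. It raises $v$ by exactly one. It neither depends on nor changes the elements above $j$.

We claim that every $D\subseteq[j]$ can be reached from $\varnothing$ by moves numbered at most $j$. This is trivial for $j=0$. For $j>0$ and $j\notin D$, use the induction hypothesis. If $j\in D$, first reach $J_j$, then apply move $j$ to get $\{j\}$, and then repeat the moves below $j$ that lead from $\varnothing$ to $D\setminus\{j\}$. This proves the claim. Let $D_0,\dots,D_K$ be the states of a sequence of moves from $\varnothing$ to $[m]$. Then $v(D_i)=i$ and $K=v([m])$.

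For $r\in[k]$, put $F_r=\{i\in[m]\mid i\not\equiv r\pmod k\}$ and $c_r=v(F_r)+1$. Suppose that move $j$ turns $D_i$ into $D_{i+1}$, and let $r\equiv j\pmod k$. Move $j$ also applies to $F_r$. The resulting set $H$ contains $j$, is disjoint from $J_j$, and has $v(H)=c_r$. This proves item~2.

To estimate $K$, put $s_j=1+v([j])$, so that $s_0=1$. Since $v(j)\le s_{j-1}$, we have $s_j\le2^j$. All elements of $[j-1]\setminus J_j$ are at most $j-k$, so $v([j-1]\setminus J_j)\le2^{j-k}$. Hence $s_j\ge2s_{j-1}-2^{j-k}$. Dividing by $2^j$ and summing gives $s_m/2^m\ge1-m2^{-k}\ge1/2$. So $K=s_m-1\ge2^{m-1}-1$.
\end{proof}

\subsection{A Family of Social Networks}

Fix an unweighted sociogram $U$ with edges $(p,q)$ and $(q,p)$ and with $|I(p)\cap I(q)|\ge d\ge32$. Put
$$k=\lceil\log_2d\rceil+1,\qquad m=d-3k-5,\qquad L=4m+k+1.$$
Then $2m<2^k<4d$. It follows that
\begin{equation}\label{size}
m\ge6\qquad\text{and}\qquad 2^m\ge2^{d-11}/d^3.
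\end{equation}
Take $v$, $c_r$, $D_i$, and $K$ from Lemma~\ref{counter}, and put $\omega=-(c_1+\dots+c_k)$.

For a positive integer $s<2^k$, there is a list of at most $k$ positive integers whose subset sums are exactly $0,1,\dots,s$. Indeed, if $2^j\le s<2^{j+1}$, take $1,2,4,\dots,2^{j-1}$ and $s-2^j+1$. Call it an \emph{$s$-list}.

Choose distinct agents in $I(p)\cap I(q)$ as in the table below, and one more agent $\pi\in I(p)\cap I(q)$. This takes at most $m+3k+5=d$ agents. Each agent in the table has a positive integer \emph{rank} $u$ and an integer \emph{value} $v_t$, where the parameter $t$ ranges over $1,\dots,K-1$.

\begin{center}
\begin{tabular}{l|l|l}
agents & rank $u$ & value $v_t$\\ \hline
$j\in[m]$ & $1$ & $v(j)$\\
members of a set $Y$ & an $m$-list & $0$\\
members of a set $Z$ & a $2m$-list & $0$\\
$\rho_r$ for $r\in[k]$ & $1$ & $-c_r$\\
$e$ & $2m+k$ & $\omega$\\
$g$ & $m+1$ & $-t$\\
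$g'$ & $m+1$ & $t-K$\\
$h$ & $m+1$ & $0$
\end{tabular}
\end{center}

Let $V$ be the set of all agents in the table except $h$. Adding up the columns, we get
\begin{equation}\label{total}
u(V)=2L,\qquad v_t(V)=2\omega.
\end{equation}
Choose $M$ greater than $|v_t(B)|+|\omega|+2$ for all $t$ and all $B\subseteq V\cup\{h\}$.

\begin{definition}
In the network $N_t$, for $a\in V\cup\{h\}$,
\begin{align*}
\theta(p)&=ML+\omega+2, & \theta(q)&=ML-\omega+1,\\
w(a,p)&=Mu(a)+v_t(a), & w(a,q)&=Mu(a)-v_t(a),\\
w(\pi,p)&=\theta(p)-M(m+1), & w(p,q)&=w(q,p)=\theta(p)+\theta(q).
\end{align*}
All other weights are $0$, and all other thresholds are $1$.
\end{definition}

By the choice of $M$ these numbers are non-negative, so $N_t$ is based on $U$. Say that a set $A$ \emph{fires} in $N_t$ if $\|A\|_p\ge\theta(p)$ or $\|A\|_q\ge\theta(q)$. Each of $p,q$ convinces the other, and no other agent can be convinced. Hence $A^*=A\cup\{p,q\}$ if $A$ fires, and $A^*=A$ otherwise.

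\begin{lemma}\label{fires}
Let $B\subseteq V\cup\{h\}$.
\begin{enumerate}
\item $B$ fires in $N_t$ if and only if either $u(B)>L$, or $u(B)=L$ and $v_t(B)\notin\{\omega,\omega+1\}$.
\item $B\cup\{\pi\}$ fires in $N_t$ if and only if either $u(B)>m+1$, or $u(B)=m+1$ and $v_t(B)\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have
\begin{align*}
\|B\|_p-\theta(p)&=M(u(B)-L)+v_t(B)-\omega-2,\\
\|B\|_q-\theta(q)&=M(u(B)-L)-v_t(B)+\omega-1,\\
\|B\cup\{\pi\}\|_p-\theta(p)&=M(u(B)-m-1)+v_t(B).
\end{align*}
In each line the multiple of $M$ determines the sign unless it is zero. Since values are integers, the first two lines give item~1. The third line gives item~2, because $\|B\cup\{\pi\}\|_q=\|B\|_q$ can reach $\theta(q)$ only when $u(B)\ge L>m+1$.
\end{proof}

\begin{definition}
Let $\kappa(A)=A\cup\{p,q\}$ if $A$ fires in at least one of $N_1,\dots,N_{K-1}$. Otherwise, let $\kappa(A)=A$ and call $A$ \emph{silent}.
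\end{definition}

\begin{lemma}\label{two}
For each $A\subseteq\Ag$, the equality $A^*=\kappa(A)$ fails in at most two of the networks $N_t$.
\end{lemma}
\begin{proof}
We show that $A$ is silent or fires for all but at most two values of $t$. A set containing $p$ or $q$ always fires. Agents outside $V\cup\{h,\pi,p,q\}$ have no effect on firing. So we may assume that $A$ is $B$ or $B\cup\{\pi\}$ for some $B\subseteq V\cup\{h\}$.

Let $A=B$. If $u(B)\ne L$, or if $B$ contains both or neither of $g,g'$, then firing does not depend on $t$. Otherwise $t\mapsto v_t(B)$ is injective, so $v_t(B)\in\{\omega,\omega+1\}$ for at most two values of $t$.

Let $A=B\cup\{\pi\}$. Firing could depend on $t$ only if $u(B)=m+1$ and $B$ contains $g$ or $g'$. Ranks are positive, so $B$ is then $\{g\}$ or $\{g'\}$. In both cases $v_t(B)<0$ for all $t$, and $A$ is silent.
\end{proof}

\subsection{Lower Bound}

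Say that two subsets $P,Q$ of $V\cup\{h,\pi\}$ \emph{clash} if there are silent sets $C,C'$ with $\mathbf 1_P+\mathbf 1_Q=\mathbf 1_C+\mathbf 1_{C'}$.

For $0\le i\le K$, choose $Y_i\subseteq Y$ of rank $m-|D_i|$, and put
$$P_i=D_i\cup Y_i\cup\{e,g\},\qquad Q_i=V\setminus P_i,\qquad O=\{\pi,h\}.$$
By the table and~(\ref{total}),
\begin{equation}\label{PQ}
u(P_i)=u(Q_i)=L,\qquad v_t(P_i)=\omega+i-t,\qquad v_t(Q_i)=\omega-i+t.
\end{equation}

\begin{lemma}\label{cycle}
In the cyclic sequence $O,P_0,Q_0,P_1,Q_1,\dots,P_K,Q_K$, no set is silent, and every two consecutive sets clash.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{fires} and~(\ref{PQ}), since $t$ takes at least three values. By the same lemma, a subset of $V\cup\{h\}$ is silent if it has rank $L$ and its value is $\omega$ or $\omega+1$ for all $t$. We consider three kinds of pairs.

\emph{Case I: $Q_i$ and $P_{i+1}$.} Take $H$ from Lemma~\ref{counter}, with $v(H)=c_r$. The number $2m-|H|-u(Y_{i+1})$ lies between $0$ and $2m$, so it is the rank of some $Z'\subseteq Z$. The set
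$$C_i=H\cup Y_{i+1}\cup Z'\cup\{\rho_r,e\}$$
has rank $2m+1+(2m+k)=L$ and value $c_r-c_r+\omega=\omega$. It contains
$$P_{i+1}\cap Q_i=(D_{i+1}\setminus D_i)\cup(Y_{i+1}\setminus Y_i)$$
and is disjoint from
$$V\setminus(P_{i+1}\cup Q_i)=(D_i\setminus D_{i+1})\cup(Y_i\setminus Y_{i+1}).$$
Hence $\mathbf 1_{P_{i+1}}+\mathbf 1_{Q_i}-\mathbf 1_{C_i}$ is the indicator function of a set $C'_i\subseteq V$. By~(\ref{PQ}), this set has rank $L$ and value $\omega+1$. So $C_i$ and $C_i'$ are silent.

\emph{Case II: $P_i$ and $Q_i$.} These sets partition $V$. So do $C_0$ and $V\setminus C_0$, where $C_0$ comes from Case~I. By~(\ref{total}), both have rank $L$ and value $\omega$.

\emph{Case III: $O$ and $P_0$, or $O$ and $Q_K$.} For the first pair, use $\{\pi,g\}$ and $(P_0\setminus\{g\})\cup\{h\}$. For the second, use $\{\pi,g'\}$ and $(Q_K\setminus\{g'\})\cup\{h\}$. The two sets containing $\pi$ are silent by item~2 of Lemma~\ref{fires}. The other two have rank $L$ and value $\omega$ by~(\ref{PQ}).
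\end{proof}

\begin{lemma}\label{unreal}
No social network realizes $\kappa$.
\end{lemma}
\begin{proof}
Suppose that some network does. Each set $P$ of the cycle satisfies $P^*=P\cup\{p,q\}\neq P$, so $p$ or $q$ is a lighthouse of $P$. The cycle has odd length $2K+3$. Therefore two consecutive sets $P,Q$ have a common lighthouse $a\in\{p,q\}$. Let $C,C'$ witness their clash. These sets are stable and do not contain $a$. Thus
$$2\theta(a)\le\|P\|_a+\|Q\|_a=\|C\|_a+\|C'\|_a<2\theta(a),$$
a contradiction.
\end{proof}

\begin{theorem}\label{lower}
Let $U$ be an unweighted sociogram in which two agents are joined by edges in both directions and have at least $d\ge32$ common in-neighbours. Then every axiomatization of $U$ has width at least $2^{d-14}/d^3$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{test} and~\ref{unreal}, some axiom $\phi$ is false under $\kappa$. It is true in each $N_t$, so for each $t$ it contains an atom on which $N_t$ and $\kappa$ disagree. By Lemma~\ref{two}, one atom serves at most two values of $t$. By Lemma~\ref{counter} and~(\ref{size}), the number of distinct atoms in $\phi$ is at least
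$$(K-1)/2\ge2^{m-2}-1\ge2^{m-3}\ge2^{d-14}/d^3.$$
\end{proof}

\begin{corollary}\label{tight}
For the complete directed graph on $n\ge34$ agents, the least width of an axiomatization is between $2^{n-16}/n^3$ and $n2^n$. The same bounds hold for the graph that has only the edges into two fixed agents, and thus only one cycle.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{main} and Theorem~\ref{lower} with $d=n-2$.
\end{proof}

\section{Decidability}\label{decidability}

Although the axioms can be large, deciding the logic of unweighted sociograms is no harder than deciding propositional logic.

\begin{theorem}
Given an unweighted sociogram $U$ and a formula $\phi$, it is $\mathrm{coNP}$-complete to decide whether $\vdash_U\phi$.
\end{theorem}
\begin{proof}
By Theorem~\ref{main}, we may consider validity. In a graph without edges, the atoms $\varnothing\rhd a$ take arbitrary independent truth values, which gives hardness.

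To certify that $\phi$ is not valid, guess a chain $A=A_0\subseteq\dots\subseteq A_n$ for each set $A$ on the left of an atom of $\phi$. Check that $\phi$ is false when $A^*$ is read as $A_n$. By Lemma~\ref{least}, it remains to check that some network based on $U$ has $A^j=A_j$ for all these chains. This is a system of linear inequalities in non-negative weights and thresholds: for $j<n$, we need $\|A_j\|_a\ge\theta(a)$ if $a\in A_{j+1}\setminus A_j$, and $\|A_j\|_a<\theta(a)$ if $a\notin A_{j+1}$. By scaling, the strict inequalities can be replaced with $\|A_j\|_a+1\le\theta(a)$. Linear programming decides the system in polynomial time.
\end{proof}

Our last theorem concerns side conditions. It applies to sparse graphs, about which Theorem~\ref{lower} says nothing.

\begin{theorem}\label{hard}
Suppose that each unweighted sociogram $U$ with in-degrees at most $7$ is assigned an axiomatization $\Gamma_U$, that the lengths of the axioms are bounded by a fixed polynomial in the number of agents, and that $\{(U,\phi)\mid\phi\in\Gamma_U\}$ is in $\mathrm{NP}$. Then $\mathrm{NP}=\mathrm{coNP}$.
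\end{theorem}
\begin{proof}
Tovey~\cite{t84} proved that satisfiability is NP-complete for conjunctive normal forms in which each clause has exactly three literals, on distinct variables, and each variable occurs in at most four clauses. Let $\psi$ be such a formula with at least one clause. We adapt the textbook reduction to vertex cover.

The sociogram $U$ has an agent for each literal and an agent for each occurrence of a literal in a clause. These agents have no in-neighbours. It also has a set $D$ of \emph{deciders}, one for each variable and two for each clause, arranged in a directed cycle. The decider of a variable has further edges from its two literals and their occurrences. Each decider of a clause has further edges from the three literals of the clause and their three occurrences in it. All in-degrees are at most $7$.

A \emph{pair} is a set $\{s,o\}$, where $o$ is an occurrence of literal $s$. Let $\kappa(A)=A\cup D$ if $A$ meets $D$ or contains a pair, and $\kappa(A)=A$ otherwise. We claim that a network based on $U$ realizes $\kappa$ if and only if $\psi$ is satisfiable.

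Given a satisfying assignment, allot to the decider of each variable its true literal. Allot to each decider of a clause one literal of that clause, so that the two deciders receive all its false literals. A decider with literal $s$ gets threshold $5$. She gives weight $5$ to her predecessor on the cycle, $4$ to $s$, and $1$ to each in-neighbour that is an occurrence of $s$. All other weights are $0$, and all other thresholds are $1$. A set disjoint from $D$ directly convinces her exactly when it contains $s$ and one of these occurrences. Every pair convinces some decider, and one decider wins over all of $D$. So this network realizes $\kappa$.

Conversely, suppose that a network based on $U$ realizes $\kappa$. Each pair $\{s,o\}$ has a lighthouse in $D$. Since $\{s\}$ is stable, this lighthouse has an edge from $o$. So she is the decider of the variable of $s$ or a decider of the clause of $o$. No decider is a lighthouse of two pairs $\{s,o\}$ and $\{s',o'\}$ with $s\ne s'$, because $\{s,s'\}$ and $\{o,o'\}$ are stable and have the same total weight. Hence, among the three pairs of each clause, at least one has the decider of its variable as a lighthouse. Make the literals of all such pairs true. By the same observation, no two of these literals are opposite. So $\psi$ is satisfiable.

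By Lemma~\ref{test}, $\psi$ is unsatisfiable if and only if some $\phi\in\Gamma_U$ is false under $\kappa$. Under our assumptions, such a formula and a certificate of its membership in $\Gamma_U$ can be guessed and checked in polynomial time. This puts a coNP-complete problem in NP.
\end{proof}

\section{Conclusion}\label{conclusion}

The Coastline axiom and Armstrong's axioms capture all propositional laws of influence over any convex sociogram, and in particular over any unweighted one. For unweighted sociograms, the size of the axioms depends on feedback. Quadratic width is enough without cycles, while one cycle can require width $2^{n-O(\log n)}$.

Two questions remain. The bounds in Corollary~\ref{tight} differ by a factor of order $n^4$, and we do not know the exact order of growth. Also, Theorems~\ref{acyclic} and~\ref{lower} do not cover all graphs, and we do not know which families of graphs have axiomatizations of polynomial width.

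\end{document}
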